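# The Number of Incorrect Selections of Orthogonal Matching Pursuit near the Restricted Orthogonality Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

For matrices with unit-norm columns, Liao, Xie, Yang and Wang gave a computable condition for sparse recovery by orthogonal matching pursuit (OMP). Up to a factor $1+O(1/k)$, it is the case $a=1$ of the restricted orthogonality condition $\theta_{a,k}<\frac12\sqrt{a/k}$. These conditions become weaker as $a$ grows, remain computable for fixed $a$, and fail for every recovery method if the constant $\frac12$ is increased. We prove that OMP reaches this threshold at every fixed order. If $\theta_{a,k}\le\frac{1-\varepsilon}{2}\sqrt{a/k}$ and $k$ is large in terms of $a$ and $\varepsilon$, then OMP recovers every $k$-sparse signal from noiseless data, after a number of incorrect selections bounded independently of $k$. For small $\varepsilon$ and large $k$, we determine the worst case of this number up to absolute constants. It is zero for $a\le2$, of order $1$ for $3\le a\le7$, of order $\ln\ln(1/\varepsilon)$ for $a=8$, and of order $a\ln^2a\,\ln(1/\varepsilon)$ for $a\ge9$.

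*Mathematics subject classification:* 94A12, 41A46, 15A60.

*Key words:* Compressed sensing, Orthogonal matching pursuit, Restricted orthogonality constant, Lower bounds.

## 1. Introduction

Compressed sensing asks for a sparse vector $\beta\in\mathbb R^n$ to be reconstructed from

$$y=\Phi\beta,\qquad \Phi=(\phi_1,\dots,\phi_n)\in\mathbb R^{m\times n}.\tag{1.1}$$

In this paper every column $\phi_i$ has Euclidean norm one. A vector is $k$-sparse if it has at most $k$ nonzero entries.

**Definition 1.1.** *The restricted orthogonality constant $\theta_{a,k}$ is the maximum of $|(\Phi u)^T\Phi v|$ over unit vectors $u,v$ with disjoint supports, where $u$ is $a$-sparse and $v$ is $k$-sparse. The restricted isometry constant $\delta_k$ is the maximum of $|\|\Phi u\|_2^2-1|$ over $k$-sparse unit vectors.*

OMP recovers all $k$-sparse signals in $k$ iterations if $\theta_{1,1}<1/(2k-1)$ (Tropp [10]) or if $\delta_{k+1}<1/\sqrt{k+1}$ (Mo [9]). Liao, Xie, Yang and Wang [7] obtained the same conclusion from $\delta_k+\sqrt k\,\theta_{1,k}<1$, and from the computable condition

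$$\sqrt k\,\theta_{1,k}+\sqrt{k-1}\,\theta_{1,k-1}<1.\tag{1.2}$$

They proved sharpness using the $2k$ vertices of a regular simplex, for which two different $k$-sparse signals have the same measurements.

We ask how far (1.2) can be improved by raising the first index. Its left side equals $(2+O(1/k))\sqrt k\,\theta_{1,k}$, so we consider

$$\theta_{a,k}\le\frac{1-\varepsilon}{2}\sqrt{\frac ak},\qquad 0<\varepsilon<1.\tag{1.3}$$

This condition becomes weaker as $a$ increases, because $\theta_{a,k}/\sqrt a$ is nonincreasing [2]. For fixed $a$, computing $\theta_{a,k}$ amounts to $O(n^a)$ sparse principal component problems of rank at most $a$, each solvable in polynomial time [1]. The simplex has $\theta_{a,k}=\sqrt{ak}/(2k-1)$ for all $a\le k$. Hence, as $k\to\infty$, no recovery method allows a constant larger than $\frac12$.

For $\ell_1$-minimization and fixed $a$, this threshold is attained by the condition $\delta_a+\frac{2k-a}{\sqrt{ak}}\theta_{a,k}<1$ of Cai and Zhang [3]. OMP with more than $k$ iterations was studied by Zhang [12], by Wang and Shim [11], and by Cohen, Dahmen and DeVore [4]. Their guarantees allow at least $2.8k$ iterations and need isometry bounds of order greater than $3k$. Livshitz and Temlyakov [8] reduced the excess to a small multiple of $k$ for random signals. The results of [4, 11, 12] do not cover (1.3): for $k\ge3$, the simplex with $3k$ vertices satisfies (1.3) with $\varepsilon=\frac14$ and has $\delta_{3k}=1$.

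**Definition 1.2.** *Let $W(a,\varepsilon,k)$ be the supremum of the number of indices outside $\operatorname{supp}(\beta)$ that OMP selects before its residual vanishes. The supremum is over all matrices satisfying (1.3), all $k$-sparse $\beta$, and all ways of breaking ties.*

We show that (1.3) guarantees exact recovery by OMP when $k$ is large in terms of $a$ and $\varepsilon$. Moreover, there is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $k\ge k_0(a,\varepsilon)$,

$$W(a,\varepsilon,k)\asymp\begin{cases}0,&a=1,2,\\ 1,&3\le a\le7,\\ \ln\ln(1/\varepsilon),&a=8,\\ a\ln^2a\,\ln(1/\varepsilon),&a\ge9.\end{cases}\tag{1.4}$$

Here $\asymp$ denotes equality up to absolute constant factors. Thus the agreement in [7] between $k$-step OMP and the best possible method holds asymptotically only for $a\le2$. Additional iterations restore it for every fixed $a$, and (1.4) gives their cost.

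Section 2 collects auxiliary facts and Section 3 describes the algorithm. Section 4 proves the upper bounds in (1.4) and then constructs matching examples.

## 2. Notations and Preliminaries

We write $S=\operatorname{supp}(\beta)$ and call its elements correct indices. The matrix $\Phi_A$ consists of the columns indexed by $A$, and $E_{B,A}$ is the submatrix of $E$ with rows $B$ and columns $A$. The norm of a matrix is its spectral norm.

The first part of the next lemma is the lifting inequality of [2]. The second is an averaging argument of the kind used to certify restricted isometries in [6].

**Lemma 2.1.** *Let $E$ be symmetric with zero diagonal. Suppose $\|E_{B,A}\|\le\mu\sqrt{ak}$ for all disjoint $A,B$ with $|A|\le a$ and $|B|\le k$. Let $a'\ge a$ and $N\ge a+k$. Then*

*(i) $\|E_{B,A}\|\le\mu\sqrt{a'N}$ for disjoint $A,B$ with $|A|\le a'$ and $|B|\le N$;*

*(ii) $\|E_{T,T}\|\le\mu N$ whenever $|T|\le N$.*

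*Proof.* If $|B|>k$, average $\|E_{B',A}z\|_2^2$ over the $k$-subsets $B'$ of $B$. Repeating this for the transpose gives (i). For (ii), add zero rows and columns so that $|T|=N$. Choose uniformly random disjoint $A,B\subset T$ of sizes $a,k$. For a unit vector $z$ supported on $T$,

$$\frac{ak}{N(N-1)}|z^TEz|=|\mathbb E\,z_B^TE_{B,A}z_A|\le\mu\sqrt{ak}\;\mathbb E\|z_A\|_2\|z_B\|_2\le\frac{\mu ak}{N}.\qquad\square$$

**Lemma 2.2.** *For $b\in(0,1]^a$, the matrix $\Gamma(b)=bb^T+a\operatorname{diag}(1-b_i^2)$ has norm $a$.*

*Proof.* It is symmetric with positive entries, and $(1/b_i)_i$ is a positive eigenvector with eigenvalue $a$. $\square$

Our examples use two orthonormal systems. The first is an unbalanced Haar system. The second is a version of Menshov's example for the Rademacher–Menshov inequality; see [5].

**Lemma 2.3.** *(i) If $0<s_1<\dots<s_{M+1}\le1$, there are bounded orthonormal functions $e_1,\dots,e_M$ of mean zero on $[0,1]$ such that*

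$$\int_{s_j}^1e_j=\sqrt{s_j(1-s_j/s_{j+1})},\qquad 0\le\int_{s_j}^1e_l\le\frac{s_j}{\sqrt{s_l}}\quad(l>j).$$

*(ii) If $Q$ is a positive multiple of $4$, there are bounded orthonormal functions $e_j$ of mean zero on $[0,1]$, indexed by $Q/4\le j\le3Q/4$, such that $\int_{j/Q}^1e_j\ge\ln Q/(\pi\sqrt Q)$.*

*Proof.* For (i), take the unit function of mean zero that is a negative constant on $[0,s_j]$, a positive constant on $(s_j,s_{j+1}]$, and zero elsewhere. Direct integration gives the assertions.

For (ii), put

$$e_j(s)=-\frac2{\sqrt Q}\sum_{l=1}^{Q-1}\sin\frac{\pi lj}{Q}\cos(\pi ls).$$

These functions are orthonormal because the discrete sine transform is orthogonal. At $s=j/Q$,

$$\int_s^1e_j=\frac1{\pi\sqrt Q}\sum_{l=1}^{Q-1}\frac{1-\cos2\pi ls}{l}.$$

For $s\in[\frac14,\frac34]$, the partial sums of $\sum_{l\ge1}\cos2\pi ls$ are at most $\frac1{2\sin\pi s}-\frac12<\frac14$. Summation by parts gives $\sum_{l<Q}\cos(2\pi ls)/l\le\frac14$. Finally, $\sum_{l<Q}1/l\ge\ln Q+\frac14$. $\square$

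## 3. The OMP Algorithm

**OMP algorithm.**

Step 1. Set $t=0$, $\Lambda_0=\emptyset$, $\beta_0=0$ and $r_0=y$.

Step 2. If $r_t=0$, return $\beta_t$. Otherwise choose $j_t$ with $|\phi_{j_t}^Tr_t|=c_t$, where $c_t:=\|\Phi^Tr_t\|_\infty$.

Step 3. Put $\Lambda_{t+1}=\Lambda_t\cup\{j_t\}$. Let $\beta_{t+1}$ be the least squares fit supported on $\Lambda_{t+1}$, and put $r_{t+1}=y-\Phi\beta_{t+1}$.

Step 4. Increase $t$ by one and go to Step 2.

We call the time $t$ an *error* if $j_t\notin S$. The residuals are projections of $y$ onto decreasing subspaces, so

$$\Phi_{\Lambda_t}^Tr_t=0,\qquad r_t^Tr_{t'}=\|r_{t'}\|_2^2\quad(t\le t').\tag{3.1}$$

The difference $r_t-r_{t'}$ is the projection of $r_t$ onto the range of $\Phi_{\Lambda_{t'}}$. If $\Phi_{\Lambda_{t'}}^T\Phi_{\Lambda_{t'}}\succeq\frac12I$, it follows that

$$\|r_t\|_2^2-\|r_{t'}\|_2^2\le2\|\Phi_{\Lambda_{t'}}^Tr_t\|_2^2\le2(t'-t)c_t^2.\tag{3.2}$$

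## 4. Recovery of Sparse Signals near the Threshold

### 4.1. An upper bound for every order

**Theorem 4.1.** *Let $a\ge1$ and $0<\varepsilon<1$. Put*

$$L=\lceil\log_2a\rceil+1,\qquad w=44aL^2\lceil\log_2(3/\varepsilon)\rceil.$$

*If $k\ge2w/\varepsilon$ and (1.3) holds, then OMP recovers every $k$-sparse signal exactly and makes fewer than $w$ errors.*

We first normalize the run. Follow it until it has selected either all of $S$ or $w$ incorrect indices. Choose a set $T$ of size $N=k+w$ containing $S$ and all these selections. If necessary, adjoin new columns orthogonal to all others, which preserves (1.3). Put

$$G=\Phi_T^T\Phi_T,\qquad E=I-G,\qquad\rho=1-\varepsilon/2.$$

Lemma 2.1 applies with $\mu=(1-\varepsilon)/(2k)$, and $\mu N\le\rho/2$. Therefore $\|E\|\le\rho/2$ and $2G\succeq(1+\varepsilon/2)I$. In particular, $c_t>0$ as long as $S\not\subset\Lambda_t$.

On $\mathbb R^T$ we use the *normalized* inner product $\langle z,z'\rangle=\frac1N\sum_iz(i)z'(i)$ and its norm $\|\cdot\|$. We write $\|z\|_B$ for the norm after the coordinates outside $B$ are set to zero.

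Let $f_j$ be the $j$th column of $(2N/\rho)E$, so that $\langle f_j,z\rangle=(2/\rho)(Ez)(j)$. Lemma 2.1(i) gives

$$\Big\|\sum_{j\in A}\alpha_jf_j\Big\|_{T\setminus A}^2\le\max(a,|A|)\sum_{j\in A}\alpha_j^2.\tag{4.1}$$

Since $f_j(j)=0$, we have $\|f_j\|^2\le a$. Define

$$u_t=\frac{\beta-\beta_t}{2c_t},\qquad v_t=2Gu_t=\frac{\Phi_T^Tr_t}{c_t},\qquad x_t=1-\langle u_t,v_t\rangle=1-\frac{\|r_t\|_2^2}{2Nc_t^2}.$$

We call $x_t$ the *deficit*. The entries of $v_t$ lie in $[-1,1]$ and vanish on $\Lambda_t$. Also $1-x_t\le\|v_t\|^2/(1+\varepsilon/2)$. Hence

$$\|u_t\|^2\le\|v_t\|^2\le1-t/N,\qquad\max(t/N,\varepsilon/3)\le x_t\le1.\tag{4.2}$$

At an error, $u_t(j_t)=0$, and so

$$|\langle f_{j_t},u_t\rangle|=|v_t(j_t)|/\rho\ge1.\tag{4.3}$$

**Lemma 4.1.** *For every $x>0$, fewer than $44aL^2$ errors have deficit in $[x,2x]$.*

*Proof.* Let $t_1<\dots<t_M$ be these errors.

*Part 1: the rescaled vectors move slowly.* Set

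$$\tilde c_i=\min_{l\le i}c_{t_l},\qquad z_i=\frac{\beta-\beta_{t_i}}{2\tilde c_i},\qquad R_i=\frac{\|r_{t_i}\|_2^2}{2N},\qquad q_i=\frac{R_i}{\tilde c_i^2}.$$

The sequence $R_i$ decreases, so $1-2x\le q_i\le1-x$. Since $\|z\|^2\le\frac2N\|\Phi_Tz\|_2^2$, we have $\|z_i\|^2\le1-x$. For $i<l$, the same inequality and (3.1) give

$$\|z_i-z_l\|^2\le q_i+q_l-\frac{2R_l}{\tilde c_i\tilde c_l}\le q_l-q_i+\frac{2(R_i-R_l)}{\tilde c_i^2}\le P_l-P_i,\tag{4.4}$$

where $P_i=q_i+2\sum_{l<i}(R_l-R_{l+1})/\tilde c_l^2$. In particular, $P_i$ is nondecreasing.

Split the sum in $P_M$ at the indices where $\tilde c_i=c_{t_i}$. Each piece telescopes to a term $(R_i-R_l)/c_{t_i}^2$, which is at most $(t_l-t_i)/N$ by (3.2). The sum is therefore at most $t_M/N\le2x$, and

$$P_M-P_1\le5x.\tag{4.5}$$

*Part 2: a variance estimate.* Let $d=2^{L-1}$, so that $a\le d<2a$. Consider $2d$ consecutive members of our list. Identify them with their selected indices, which form a set $J\subset T$ ordered by time. By (4.3), we can choose $F_i=\pm f_i$ with $\langle F_i,z_i\rangle\ge1$ for $i\in J$.

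Let $\bar F$ be the average of these $F_i$, with its coordinates in $J$ set to zero. Write $F_B=\sum_{i\in B}F_i$ and $H_B=F_B-|B|\bar F$.

For $q\in\{2,4,\dots,2d\}$, partition $J$ into $q$ consecutive blocks of equal size. Let $A$ be the union of $q/2$ uniformly chosen blocks. If $l\notin J$, then $\sum_BH_B(l)=0$. Two given blocks are both chosen with probability at most $\frac14$, so

$$\mathbb E\,F_A(l)^2\ge d^2\bar F(l)^2+\tfrac14\sum_BH_B(l)^2.$$

If $l\in J$, then $F_B(l)=H_B(l)$. For $B\not\ni l$, the event $\{l\notin A,\ B\subset A\}$ has probability $\frac{q}{4(q-1)}\ge\frac14$. Conditional on this event, each remaining block is chosen with probability $\frac12$. Expanding the square gives

$$\mathbb E\big[1_{l\notin A}F_A(l)^2\big]\ge\tfrac18\sum_{B\not\ni l}H_B(l)^2.$$

By (4.1), $\|F_A\|_{T\setminus A}^2\le d^2$. Averaging over $l$ yields, for each of the $L$ partitions,

$$\sum_B\|H_B\|_{T\setminus B}^2\le8d^2(1-\|\bar F\|^2).\tag{4.6}$$

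*Part 3: dyadic decomposition.* We use the decomposition from the proof of the Rademacher–Menshov inequality [5]. Let $z^B$ be the vector $z_i$ at the first element of $B$, and let $B^+$ be the parent block of $B$. The vectors $z^B$ and $z^{B^+}$ vanish on $B$, because those incorrect indices have not yet been selected. For the same reason $z^J$ vanishes on $J$, while $H_J$ vanishes outside $J$. Telescoping therefore gives

$$\sum_{i\in J}\langle F_i-\bar F,z_i\rangle=\sum_q\sum_B\langle H_B,z^B-z^{B^+}\rangle.$$

Let $\Delta$ be the increase of $P_i$ from the first to the last element of $J$. Only right children contribute to the sum, so (4.4) gives $\sum_B\|z^B-z^{B^+}\|^2\le\Delta$ for each $q$. By (4.6) and the Cauchy–Schwarz inequality,

$$1\le\frac1{2d}\sum_{i\in J}\langle F_i,z_i\rangle\le\|\bar F\|\sqrt{1-x}+\sqrt{1-\|\bar F\|^2}\sqrt{2L^2\Delta}\le\sqrt{1-x+2L^2\Delta}.$$

Thus $\Delta\ge x/(2L^2)$. By (4.5), there are at most $10L^2$ disjoint groups of this kind. Hence $M<2d(10L^2+1)<44aL^2$. $\square$

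*Proof of Theorem 4.1.* By (4.2), all deficits lie in $\lceil\log_2(3/\varepsilon)\rceil$ intervals of the form $[x,2x]$. Lemma 4.1 shows that fewer than $w$ errors occur, so the run selects all of $S$. At that time $\beta_t=\beta$, since $\Phi_T$ is injective. $\square$

**Remark 4.1.** Suppose instead that $y=\Phi\beta+e$, with $\|e\|_2\le\eta_1$ and $|\beta(i)|\ge8\eta_1/\varepsilon$ on $S$. Under the hypotheses of Theorem 4.1, OMP still selects all of $S$ within $k+w$ iterations. To see this, define $\beta_t,r_t,c_t$ from $\Phi\beta$ and the sets $\Lambda_t$ of the noisy run. Then

$$\tfrac12\|\beta_{S\setminus\Lambda_t}\|_2^2\le\|r_t\|_2^2\le c_t\|\beta_{S\setminus\Lambda_t}\|_1,$$

so $c_t\ge4\eta_1/\varepsilon$. Thus $|v_t(j_t)|\ge1-2\eta_1/c_t\ge\rho$. This preserves (4.3), which is the only place where the selection rule was used.

### 4.2. Orders at most eight

**Theorem 4.2.** *Let $0<\varepsilon\le1/100$ and let $k$ be sufficiently large in terms of $\varepsilon$. With an absolute constant $C$,*

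*(i) $W(a,\varepsilon,k)=0$ for $a\le2$;*

*(ii) $W(a,\varepsilon,k)\le C$ for $a\le7$;*

*(iii) $W(8,\varepsilon,k)\le C\ln\ln(1/\varepsilon)$.*

We keep the setting of Section 4.1, with $a\le8$. Constants in $O(\cdot)$ are absolute, and vector remainders are measured in $\|\cdot\|$. A term $o(1)$ tends to zero uniformly as $k\to\infty$ with $\varepsilon$ fixed.

Call $z$ *bounded* if $\|z\|_\infty$ is bounded in terms of $\varepsilon$ alone. Since $\|f_j\|^2\le8$, we have $\|Ez\|_\infty\le2\|z\|$. Thus $u_t=\frac12v_t+Eu_t$ is bounded. So is every unit eigenvector of $E$ whose eigenvalue satisfies $\lambda^2\ge\varepsilon$.

Deleting $a$ coordinates of a bounded vector changes it by $o(1)$. The dual form of (4.1) therefore gives

$$\sum_{j\in A}\langle f_j,z\rangle^2\le a\|z\|^2+o(1)\qquad(|A|=a,\ z\text{ bounded}).\tag{4.7}$$

The average of $\langle f_j,z\rangle^2$ over $j\in T$ is at least $4\|Ez\|^2$. Completing a smaller set $A$ at random in (4.7), we obtain

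$$\sum_{j\in A}\langle f_j,z\rangle^2\le a\|z\|^2-4(a-|A|)\|Ez\|^2+o(1)\qquad(|A|\le a).\tag{4.8}$$

Suppose there is an error, and let $t_*$ be one with the least deficit $x_*$. For each error put

$$\eta_t=\sqrt{x_*/x_t}+\sqrt{x_t}.$$

Call it *intermediate* if $\eta_t\le\eta_*$, where $\eta_*$ is a sufficiently small absolute constant. All other errors have deficits in $[x_*,4x_*/\eta_*^2]\cup[\eta_*^2/4,1]$. By Lemma 4.1, there are $O(1)$ of them.

In the next three lemmas we assume that an intermediate error exists, so that $x_*$ is small. Since $x_*\ge\varepsilon/3$, we may take $k$ so large that all $o(1)$ terms are at most $x_*$.

**Lemma 4.2.** *The largest eigenvalue of $E$ is $\frac12-O(x_*)$, and all others are $O(\sqrt{x_*})$ in absolute value. Let $\psi$ be a unit eigenvector for the largest one. If $|A|\le a$ and $z=p\psi+g$ is bounded, with $g\perp\psi$ and $\|z\|=O(1)$, then*

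$$\sum_{j\in A}\langle f_j,z\rangle^2\le|A|p^2+a\|g\|^2+O(x_*).\tag{4.9}$$

*Proof.* The largest eigenvalue $\lambda_1\le\frac12$ satisfies $1-x_*\le1/(2-2\lambda_1)$, which proves the first assertion.

Let $\psi'\perp\psi$ be a unit eigenvector with eigenvalue $\lambda$. We may assume $\lambda^2\ge\varepsilon$. Consider the points $Y_j=(\langle f_j,\psi\rangle,\langle f_j,\psi'\rangle)\in\mathbb R^2$, which satisfy $|Y_j|^2\le8$. There is a finite set of unit directions, depending only on $\varepsilon$, such that every point with $|Y|^2>1+\varepsilon$ has squared projection greater than $1+\varepsilon/2$ on one of them. By (4.7), each direction accounts for fewer than $a$ of the $Y_j$. Consequently,

$$4(\lambda_1^2+\lambda^2)\le\frac1N\sum_j|Y_j|^2\le1+\varepsilon+o(1).$$

This gives $\lambda^2=O(x_*)$. Finally, (4.9) follows from (4.8) and $\|Ez\|\ge\lambda_1|p|$. $\square$

For each error, change the signs of $u_t$ and $v_t$ together so that

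$$u_t=p_t\psi+g_t,\qquad p_t\ge0,\quad g_t\perp\psi.$$

By changing signs of columns and of the corresponding coefficients, we may also assume $v_{t_*}\ge0$. Let $\chi_t$ be the indicator vector of $\Lambda_t$.

**Lemma 4.3.** *At an intermediate error $t$, put $s=t/N$ and omit the subscript $t$. Then*

$$g=-\tfrac12\chi+O(\eta\sqrt x),\qquad x=1-p^2-\tfrac s2+O(\eta x),\tag{4.10}$$

$$2s-O(\eta x)\le1-p^2\le\tfrac a4s+O(\eta x).\tag{4.11}$$

*Proof.* Lemma 4.2 and $v=2(I-E)u$ give

$$\begin{aligned}1-x&=p^2+2\|g\|^2+O(x_*+\sqrt{x_*}\|g\|^2),\\ 1-s\ge\|v\|^2&=p^2+4\|g\|^2+O(x_*+\sqrt{x_*}\|g\|^2).\end{aligned}\tag{4.12}$$

Subtracting shows that $\|g\|^2=O(x)$. It follows that

$$1-p=O(x),\qquad u=\psi+O(\sqrt x),\qquad v=2u-\psi+O(x).\tag{4.13}$$

These estimates also hold at $t_*$. Since $0\le v_{t_*}\le1$, we have $\|\mathbf 1-v_{t_*}\|^2\le1-\|v_{t_*}\|^2\le x_*$. Hence both $\psi$ and $u_{t_*}$ equal $\mathbf 1+O(\sqrt{x_*})$.

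Outside $\Lambda_t\cup\Lambda_{t_*}$, both $u$ and $u_{t_*}$ are multiples of $\beta$. Thus $u=\nu u_{t_*}$ there for a scalar $\nu$. By (4.2), this region contains a fraction at least $1-x$ of the coordinates, so (4.13) gives $\nu=1+O(\sqrt x)$. Moreover, $v$ vanishes on $\Lambda_t$, and $|\Lambda_{t_*}|\le x_*N$. Therefore

$$v=(2\nu-1)(\mathbf 1-\chi)+O(\sqrt{x_*}+x).$$

Project this identity onto $\psi^\perp$. The left side becomes $2g+O(x)$, the projection of $\mathbf 1$ is $O(\sqrt{x_*})$, and $\langle\chi,\psi\rangle=O(x)$. Since $\eta\sqrt x=\sqrt{x_*}+x$, we obtain the first formula in (4.10).

In particular, $\|g\|^2=s/4+O(\eta x)$. Substitution in (4.12) gives the second formula in (4.10) and the lower bound in (4.11). The upper bound follows from (4.3) and (4.9), with $A=\{j_t\}$ and $z=u$. $\square$

The two bounds in (4.11) meet when $a=8$. In that case we compare pairs of errors.

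**Lemma 4.4.** *If $a=8$ and $t<t'$ are intermediate errors, then $x_t=O(\bar\eta\,x_{t'})$, where $\bar\eta=\max(\eta_t,\eta_{t'})$.*

*Proof.* Use primes for quantities at time $t'$. Lemma 4.3 gives, at either time,

$$x\asymp s,\qquad1-p=s+O(\eta s),\qquad p^2+8\|g\|^2=1+O(\eta s).$$

We may assume $\bar\eta s'\le s$, since otherwise we are done. Put $D=\sqrt{\bar\eta ss'}$, so that $\bar\eta s'\le D$ and $x_*=O(D)$. Since $\Lambda_t\subset\Lambda_{t'}$, (4.10) gives

$$8\langle g,g'\rangle=2s+O(D),\qquad8\|g+g'\|^2=6s+2s'+O(D).$$

By (4.3), there are multiples $F,F'$ of $f_{j_t},f_{j_{t'}}$, with factors in $[-1,1]$, such that $\langle F,u\rangle=\langle F',u'\rangle=1$. Inequality (4.9) remains valid for these multiples. Apply it to $F$ and $z=u-\lambda g'$, where $0<\lambda\le1$. Expanding gives

$$\langle F,g'\rangle\ge8\langle g,g'\rangle-O(\bar\eta s/\lambda+\lambda s').$$

The choice $\lambda=\sqrt{\bar\eta s/s'}$ yields $\langle F,g'\rangle\ge2s-O(D)$. Exchanging the two times and taking $\lambda=\sqrt{\bar\eta s'/s}\le1$ yields $\langle F',g\rangle\ge2s-O(D)$.

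Now let $z=\psi+g+g'$. By (4.13), both $\langle F,\psi\rangle$ and $\langle F',\psi\rangle$ equal $1+O(\bar\eta)$. Writing $z=u+(1-p)\psi+g'$, and similarly with primes exchanged, we find

$$\langle F,z\rangle\ge1+3s-O(D),\qquad\langle F',z\rangle\ge1+2s+s'-O(D).$$

Apply (4.9) to both indices, and use $\alpha^2\ge2\alpha-1$. This gives

$$2+10s+2s'\le2+6s+2s'+O(D).$$

Thus $s=O(D)$, which means $s=O(\bar\eta s')$. $\square$

*Proof of Theorem 4.2.* (i) By Lemma 2.1(i)'s averaging argument, (1.3) for $a=1$ implies (1.3) for $a=2$. So take $a=2$. At an error, put $\alpha=2\|Eu_t\|\le\rho$. Then $\|u_t\|\le(1+\alpha)/2$, and (4.3) and (4.8) give

$$1\le\tfrac12(1+\alpha)^2-\alpha^2+o(1)=1-\tfrac12(1-\alpha)^2+o(1)\le1-\varepsilon^2/8+o(1).$$

This is impossible for large $k$.

(ii) If $a\le7$, then (4.11) forces $s=O(\eta x)$ and $1-p^2=O(\eta x)$. By (4.10), $x=O(\eta x)$, which is impossible for small $\eta_*$. Hence there are no intermediate errors.

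(iii) Let $x,x'$ be the deficits of consecutive intermediate errors. For small $\eta_*$, Lemma 4.4 gives $x<x'$, and then

$$x/x'=O\big(\sqrt{x_*/x}+\sqrt{x'}\big).$$

Both $x_*/x$ and $x'$ are at most $\eta_*^2$. Absorbing the constant, we obtain

$$\ln(x'/x_*)\ge\tfrac54\ln(x/x_*)\qquad\text{or}\qquad\ln(1/x')\le\tfrac45\ln(1/x).$$

Along the intermediate errors, both logarithms are monotone and lie in $[1,\ln(3/\varepsilon)]$. Each alternative therefore occurs $O(\ln\ln(1/\varepsilon))$ times. $\square$

### 4.3. Matching lower bounds

**Theorem 4.3.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $k\ge k_0(a,\varepsilon)$,*

*(i) $W(a,\varepsilon,k)\ge1$ for $a\ge3$;*

*(ii) $W(8,\varepsilon,k)\ge c\ln\ln(1/\varepsilon)$;*

*(iii) $W(a,\varepsilon,k)\ge c\,a\ln^2a\,\ln(1/\varepsilon)$ for $a\ge9$.*

*The examples force these errors however ties are broken.*

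Put $\tau=\frac12-\varepsilon$. The next lemma reduces the construction to a problem about functions on $[0,1]$.

**Lemma 4.5.** *Let $\gamma\in[0,1]$ and $s_1,\dots,s_M\in[0,1)$. Let $h_1,\dots,h_M$ be bounded functions in $L^2[0,1]$, with means $\bar h_j$. Suppose that*

*(A) every list of $a$ functions, made of $h_j$ with distinct indices and copies of the constant $\gamma$, has a Gram matrix of norm at most $a$;*

*(B) for every $j$,*

$$\frac{\tau(1-s_j)}{1-\tau\gamma}\,\bar h_j+\tau\int_{s_j}^1(h_j-\bar h_j)>1.$$

*Then, for all large $k$, there are a matrix satisfying (1.3) and a $k$-sparse signal on which every run of OMP makes $M$ errors.*

*Proof.* Constants in this proof may depend on the given data. Define a symmetric matrix $E$ of size $k+M$ by

$$E_{ii'}=\frac{\tau\gamma}{k}\quad(i\ne i';\ i,i'\le k),\qquad E_{i,k+j}=\tau\int_{(i-1)/k}^{i/k}h_j\quad(i\le k),$$

with all remaining entries zero.

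Averaging over the $k$ intervals is a contraction in $L^2$. Thus, for disjoint $A,B$ with $|A|\le a$, condition (A) bounds the part of $E_{B,A}$ in the first $k$ rows by $\tau\sqrt{a/k}$. The remaining part has at most $aM$ entries, each $O(1/k)$. Hence $\|E_{B,A}\|\le\frac{1-\varepsilon}2\sqrt{a/k}$ for large $k$. Lemma 2.1(ii) then gives $\|E\|\le\frac23$. Therefore $\Phi=(I-E)^{1/2}$ is invertible, has unit columns, and satisfies (1.3).

Fix a small $\zeta\in(0,1)$ and put

$$\beta(i)=1+\zeta\,|\{j:i\le s_jk\}|\quad(i\le k),\qquad\beta(k+j)=0.$$

The constants below do not depend on $\zeta$. At any time, let $z=\beta-\beta_t$. Since $\|\Phi z\|_2\le\|\Phi\beta\|_2$, we have $\|z\|_2=O(\sqrt k)$, and so $\|Ez\|_\infty=O(1)$. On selected indices $z=Ez$, and elsewhere $z=\beta$. Thus $\|z\|_\infty=O(1)$.

Set $\omega=\frac{\tau\gamma}{k}\sum_{i\le k}z(i)$. Then $(Ez)(i)=\omega+O(1/k)$ for every $i\le k$. If $sk$ correct indices have been selected, summing the coordinates of $z$ gives

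$$\omega=\frac{\tau\gamma(1-s)}{1-\tau\gamma s}+O(\zeta+1/k).$$

An unselected correct index has correlation $\beta(i)-\omega+O(1/k)>\frac13$ with the residual. For $k$ large in terms of $\zeta$, the correct indices are therefore selected in order of nonincreasing $\beta(i)$. All of them are eventually selected, because $\Phi$ is invertible.

Consider the iteration that selects the $(\lfloor s_jk\rfloor+1)$st correct index. The correct indices selected earlier are exactly those with $i\le s_jk$. Suppose $k+j$ is still unselected. Its correlation is $-(Ez)(k+j)$, where

$$(Ez)(k+j)=\tau\omega\int_0^{s_j}h_j+\tau\int_{s_j}^1h_j+O(\zeta+1/k).$$

Divide this by the winning correlation $1-\omega+O(\zeta+1/k)$. The quotient equals the left side of (B), up to $O(\zeta+1/k)$. For small $\zeta$ and large $k$ it exceeds $1$, contradicting the selection rule. Hence every index $k+j$ is selected. $\square$

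*Proof of Theorem 4.3.* (i) Take $M=1$, $s_1=0$, $\gamma=\frac12$ and $h_1\equiv1.55$. Condition (A) holds because $1.55^2+(a-1)/4\le a$ for $a\ge3$. The left side of (B) tends to $1.55/1.5>1$ as $\varepsilon\to0$.

(ii) In this part, $o(\cdot)$ refers to $\varepsilon\to0$ and is uniform in the indices. Put

$$\xi=\sqrt\varepsilon,\qquad\ell=\ln(1/\xi),\qquad s_j=\xi\,\ell^{\,3^j}.$$

Let $M$ be maximal subject to $s_{M+1}\le\xi^{2/3}$. Then $M\asymp\ln\ln(1/\varepsilon)$, and for $j\le M$,

$$s_j^2=o(\xi),\qquad\frac{s_j^2}{s_{j+1}}=o(\xi),\qquad\sum_l\frac{\xi}{s_l}=o(1),\qquad\sum_{l>j}\frac{s_j}{s_l}=o(1).$$

Take the system of Lemma 2.3(i), and set $b_j=1-s_j$, $\gamma=1-\xi$ and

$$h_j=b_j+2\xi+4\sqrt{s_j}\,e_j-\frac{3\xi}2\sum_{j<l\le M}\frac{e_l}{\sqrt{s_l}}.$$

The left side of (B) is

$$(1-\xi)(1-s_j)(1-s_j+2\xi)+2s_j+o(\xi)=1+\xi+o(\xi),$$

so (B) holds. For (A), the following identities hold up to $o(\xi)$, with $i\ne j$:

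$$\int h_j^2=8-7b_j^2+4\xi,\qquad\int h_ih_j=b_ib_j-2\xi,\qquad\int\gamma h_j=b_j+\xi,\qquad\gamma^2=1-2\xi.$$

Consider a list of $q$ functions $h_j$ and $8-q$ constants. Assign the value $b_i=1$ to each constant. The Gram matrix of the list is $\Gamma(b)+\xi K+o(\xi)$, where $K$ has bounded entries with sum

$$4q-2q(q-1)+2q(8-q)-2(8-q)^2=-6q^2+54q-128\le-8.$$

This Gram matrix tends to the all-ones matrix, so its leading unit eigenvector tends to $\pm\mathbf 1/\sqrt8$. Evaluate the quadratic form at that eigenvector and apply Lemma 2.2. The norm is at most $8-\xi+o(\xi)$, which proves (A).

(iii) Suppose we have bounded orthonormal functions $e_j$ of mean zero, and points $s_j\in[100\varepsilon,1)$, such that

$$I_j:=\int_{s_j}^1e_j>0,\qquad aI_j^2\ge8.5\,s_j.\tag{4.14}$$

Take $\gamma=1$ and $h_j=b_j+\sqrt{a(1-b_j^2)}\,e_j$, with $b_j\in(0,1]$. The Gram matrices in (A) have the form $\Gamma(b)$, so (A) holds by Lemma 2.2. Choose $b_j$ to maximize the left side of (B). For $\varepsilon\le1/400$, the square of this positive maximum is

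$$\Big(\frac{\tau}{1-\tau}\Big)^2(1-s_j)^2+\tau^2aI_j^2\ge1-8\varepsilon-2s_j+2.1s_j>1.$$

Thus (B) holds. It remains to find many functions satisfying (4.14).

For any $a\ge9$, use Lemma 2.3(i) with $s_j=18^{j-M-1}$ and $M=\lfloor\log_{18}(1/(100\varepsilon))\rfloor$. Then $aI_j^2\ge9\cdot\frac{17}{18}s_j=8.5s_j$. This proves (iii) for $a$ below any fixed absolute constant.

For larger $a$, put $Q=4\lfloor a\ln^2a/800\rfloor$, so that $Q\ge a$. Place an isometric copy of the system in Lemma 2.3(ii) on each dyadic interval $[\sigma,2\sigma]\subset[100\varepsilon,1]$. Together these copies form an orthonormal system. At the corresponding points $s_j<2\sigma$,

$$aI_j^2\ge\frac{a\sigma\ln^2Q}{\pi^2Q}\ge\frac{200}{\pi^2}\sigma\ge8.5s_j.$$

Each interval supplies more than $Q/2$ functions, and the number of intervals has order $\ln(1/\varepsilon)$. Lemma 4.5 completes the proof. $\square$

Theorems 4.1–4.3 together establish (1.4).

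**Remark 4.2.** The matrices constructed above are square. Taking a direct sum with any matrix satisfying $\theta_{1,1}\le1/(4k)$ preserves (1.3) and the run of OMP. The lower bounds therefore also hold for matrices with arbitrarily large ratio $n/m$.
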